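# A Short Convergence Proof for the Branch and Bound Algorithm of Jansson and Knüppel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two main results of Jansson and Knüppel on their branch and bound algorithm without derivatives. Throughout, upper bounds at single points are assumed to be exact. First, if the lower bounds converge on shrinking boxes and the local method does not increase the objective, then the calculated bounds converge to the global minimum value and the remaining boxes to the set of global minimum points. Second, for a continuous objective and an arbitrary inclusion function, a global minimum point is calculated in finitely many iterations, provided that the local method returns such a point when started near it and never stops at another point nearby. The last proviso is tacit in the original proof, and an example shows that it cannot simply be omitted.

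**Mathematics Subject Classifications:** 90C26, 65G40.

**Key words:** Global optimization, interval arithmetic, convergence.

## 1. Introduction

Let $X\subseteq\mathbb R^n$ be a compact box and $f:X\to\mathbb R$. We are concerned with calculating

$$f^*:=\min_{x\in X}f(x),\qquad X^*:=\{x\in X\mid f(x)=f^*\}.\tag{1}$$

Interval methods for this problem split $X$ into boxes and reject those on which a lower bound of $f$ is too large. They go back to Moore [7], Skelboe [11] and Hansen [3]. Their convergence was analysed by Ratschek [9] and by Moore and Ratschek [8]; see also the books [4], [10]. Among later work, Dym [1, Appendix A] proves that a breadth first method reaches an $\varepsilon$-optimal point if the gap between the bounds on a box vanishes with its diameter. Fasiku and Tang [2] obtain convergence of upper bounds by sampling shrinking regions around a minimum point.

Jansson and Knüppel [5] combine subdivision with selective calls of a descent method. Their analysis has two main results. Theorem 3 of [5] gives convergence to $f^*$ and $X^*$ when the lower bounds converge on shrinking boxes. Theorem 4 of [5] says that a locally exact descent method yields a point of $X^*$ after finitely many iterations, however poor the lower bounds are. The first proof rests on two preparatory theorems and treats the lower bounds and the remaining set by separate limit arguments. The second is indirect and has two cases, one of which needs a further subsequence. We know of no other proof of these results.

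Here both are derived from one lemma: every iteration offers the descent method a starting point close to a given minimum point. One chain of inequalities then gives all parts of the first result. For the second we take a sublevel set on which the descent method succeeds. This argument is direct, uses no subsequence, and gives a number of iterations that does not depend on the inclusion function. No result from the literature is used.

The ingredients have precedents. Following a box that contains a minimum point, and passing to a convergent sequence of boxes, are standard [1], [4], [5], [8]–[10]. A gap between $f^*$ and the other locally calculated values is the hypothesis of Case 1 in the proof of [5, Theorem 4], and a similar gap is used for basin hopping in [6]. What we add is the reduction to one lemma, and the sublevel argument that removes the distinction of cases.

Three conditions are used in [5] without being stated: point evaluations are exact, the descent method does not increase $f$, and it does not stop just short of a global minimum point. We state them as (3), (4) and $(**)$. Section 2 recalls the algorithm and Section 3 contains the proofs. Section 4 shows that none of the three conditions can simply be omitted, and Section 5 concludes.

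## 2. The Method

Points are regarded as boxes of width zero. The midpoint of a box $Y$ is $m(Y)$, and $d$ denotes the Hausdorff distance with respect to some norm. We write $Y^k\to x$ if $d(Y^k,\{x\})\to0$. An *inclusion function* $F$ assigns to each box $Y\subseteq X$ an interval $[\underline F(Y),\overline F(Y)]$ containing $f(Y)$. By $D(x)\in X$ we denote the result of the descent method started at $x$, after the projection onto $X$ prescribed in [5].

The parameters are an integer $n_{\mathrm d}\ge1$ and numbers $\alpha,\beta,\gamma,\delta\ge0$. The algorithm maintains bounds $\underline F^*$ and $\overline F^*$, initially $-\infty$ and $\infty$, and a list $A$ of calculated points, initially empty. As in [5, Section 3], the stopping rule is switched off. The three procedures are as follows.

**procedure MINIMIZATION.** Put $S_0:=\{X\}$. In iteration $i=1,2,\dots$ apply SUBDIVISION to each box of $S_{i-1}$, and join the returned lists to form $S_i$. Then put
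$$\underline F^*:=\max\Big\{\underline F^*,\ \min_{Y\in S_i}\underline F(Y)\Big\}.$$

**procedure SUBDIVISION** for a box $Y$. Put $L:=\emptyset$. Bisect $Y$ recursively to depth $n\cdot n_{\mathrm d}$, cycling through the coordinates and treating first the half with the smaller lower bound. A box $Z$ met on the way is rejected if $\underline F(Z)>\overline F^*$. Whenever a bisection at the last level produces halves $Z^1,Z^2$, numbered so that $\underline F(Z^1)\le\underline F(Z^2)$, do the following:

- (a) if $L=\emptyset$ and $\underline F(Z^1)\le\overline F^*$, call SEARCH for $Z^1$;
- (b) for $j=1,2$, append $Z^j$ to $L$ if $\underline F(Z^j)\le\overline F^*$.

When no box is left to bisect, return $L$.

**procedure SEARCH** for a box $Z$. Put $s:=m(Z)$ and test the conditions
$$f(s)<\overline F^*,\tag{2a}$$
$$f(s)<\overline F^*+\delta|\overline F^*|\quad\text{and}\quad Z\cap H(\tilde x)=\emptyset\ \text{ for all }\tilde x\in A.\tag{2b}$$
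If either holds, append $\tilde x:=D(s)$ to $A$, put $\overline F^*:=\min\{\overline F^*,\overline F(\tilde x)\}$, and store the box $H(\tilde x):=\tilde x\pm\alpha\max\{|\tilde x-s|,\beta|\tilde x|,\gamma\}$, formed componentwise.

Exact evaluation at points and the descent property mean, respectively, that for all $x\in X$
$$\overline F(x)=f(x),\tag{3}$$
$$f(D(x))\le f(x).\tag{4}$$

## 3. Convergence

Let $\ell_i$, $u_i$ and $A_i$ be the values of $\underline F^*$, $\overline F^*$ and $A$ after iteration $i$. Let $U_i$ be the union of the boxes in $S_i$, and put $r_i:=2^{-in_{\mathrm d}}\operatorname{diam}X$. By construction $\underline F^*$ never decreases, $\overline F^*$ never increases or falls below $f^*$, and for $i\ge1$

$$u_i=\min_{\tilde x\in A_i}\overline F(\tilde x),\qquad U_i\subseteq U_{i-1},\tag{5}$$
$$\operatorname{diam}Y=r_i\quad\text{and}\quad\underline F(Y)\le u_{i-1}\qquad\text{for all }Y\in S_i.\tag{6}$$

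**LEMMA.** *Let $x^*\in X^*$ and $i\ge1$. Then:*

1. $x^*\in U_i$ *and* $\ell_i\le f^*$.
2. *There is $s_i\in X$ with $\|s_i-x^*\|\le r_{i-1}$ such that $D(s_i)\in A_i$ or $u_i\le f(s_i)$.*

*Proof.* 1. A box $Z$ containing $x^*$ has $\underline F(Z)\le f^*\le\overline F^*$, so it is never rejected. By induction every list $S_j$ contains such a box, which gives both claims.

2\. Let $x^*\in Y\in S_{i-1}$. By the same argument the list $L$ returned for $Y$ is not empty. When its first entry $Z^j$ is appended in (b), we have $\underline F(Z^1)\le\underline F(Z^j)\le\overline F^*$. Since $\overline F^*$ never increases, the preceding step (a) has called SEARCH with $s_i:=m(Z^1)\in Y$. There, either the descent method is started at $s_i$, or (2a) fails and $f(s_i)\ge\overline F^*\ge u_i$. ∎

The first theorem is Theorem 3 of [5]. Its hypothesis, numbered (12) there, is that for all $x\in X$ and all boxes $Y^k\subseteq X$

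$$Y^k\to x\quad\text{implies}\quad\underline F(Y^k)\to f(x).\tag{7}$$

Applied to points, (7) shows first that $\underline F(x)=f(x)$ and then that $f$ is continuous. In particular, $X^*$ is nonempty and compact.

**THEOREM 1.** *If (3), (4) and (7) hold, then:*

1. $\lim u_i=\lim\ell_i=f^*$.
2. $U_{i+1}\subseteq U_i$ *and* $d(U_i,X^*)\to0$.
3. $X^*=\bigcap_{i\ge1}U_i$.

*Proof.* By (3) and (4), both alternatives in the lemma give $u_i\le f(s_i)$. As $s_i\to x^*$, it follows that $u_i\to f^*$.

Now take any $y_i\in Y_i\in S_i$ and pass to a subsequence with $y_i\to y\in X$. Along it $Y_i\to y$, and (6) and (7) yield

$$f^*\le f(y)=\lim\underline F(Y_i)\le\lim u_{i-1}=f^*.\tag{8}$$

1. Choose $Y_i$ with the least lower bound in $S_i$. Then $\underline F(Y_i)\le\ell_i\le f^*$, so by (8) the monotone sequence $\ell_i$ tends to $f^*$.
2. Choose $y_i\in U_i$ farthest from $X^*$. Since $X^*\subseteq U_{i+1}\subseteq U_i$, its distance from $X^*$ is $d(U_i,X^*)$ and is monotone in $i$. By (8) we have $y\in X^*$, so this distance tends to $0$.
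3. This follows from 2, because $X^*$ is closed and lies in every $U_i$. ∎

We turn to Theorem 4 of [5], which makes no use of (7).

**ASSUMPTION $(*)$.** The function $f$ is continuous, and each $x^*\in X^*$ has a neighborhood $N(x^*)$, open in $X$, on which $D$ is constantly equal to $x^*$.

**ASSUMPTION $(**)$.** A result $D(x)$ that lies in $N(x^*)$ is equal to $x^*$.

Assumption $(*)$ is that of [5]. It implies $(**)$ whenever the descent method is run to its end, in the sense that $D(D(x))=D(x)$. It also implies $(**)$ if $D(x)$ is the limit of the iterates of a fixed map, since one of these iterates must then lie in $N(x^*)$.

Case 2 of the proof in [5] rejects the possibility that nonoptimal *results* converge to a point of $X^*$. That step is exactly $(**)$, for sufficiently small neighborhoods.

**THEOREM 2.** *Let $(*)$ and $(**)$ hold. Then there is $i_0$ such that, for every inclusion function satisfying (3) and all $\alpha,\beta,\gamma,\delta\ge0$, the list $A_{i_0}$ contains a global minimum point and $u_{i_0}=f^*$.*

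*Proof.* Let $N$ be the union of the sets $N(x^*)$. The set $X\setminus N$ is compact and misses $X^*$, so there is $c>f^*$ such that

$$f(x)<c\quad\text{implies}\quad x\in N.\tag{9}$$

Fix $x^*\in X^*$ and choose $i_0$ so that $f<c$ at all points of $X$ within distance $r_{i_0-1}$ of $x^*$. The point $s:=s_{i_0}$ of the lemma then has $f(s)<c$, and so $D(s)\in X^*$ by (9) and $(*)$.

If $D(s)\notin A_{i_0}$, then $u_{i_0}\le f(s)<c$. By (5), some $\tilde x\in A_{i_0}$ has $f(\tilde x)<c$, and $\tilde x\in X^*$ by (9) and $(**)$. Thus $A_{i_0}$ meets $X^*$ in either event, and (3) and (5) give $u_{i_0}=f^*$. ∎

This completes the proofs of both results of [5].

**REMARKS.**

1. If $f$ has Lipschitz constant $K$, any $i_0$ with $Kr_{i_0-1}<c-f^*$ will do in Theorem 2.
2. Under the hypotheses of Theorem 1, assumption $(*)$ alone yields a global minimum point in some $A_i$, and hence $u_i=f^*$. Otherwise $u_i>f^*$ for all $i$ while $u_i\to f^*$, so the descent method is called in infinitely many iterations. In iteration $i$ it starts in $U_{i-1}$, which lies in $N$ for large $i$ by Theorem 1. It then returns a point of $X^*$, a contradiction.

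## 4. Examples

The examples concern only the need for (3), (4) and $(**)$.

**EXAMPLE 1.** Adding $1$ to $\overline F$ preserves the inclusion property, (4), (7), $(*)$ and $(**)$, but forces $u_i\ge f^*+1$. So (3) cannot be omitted from either theorem. If $D$ is constantly equal to a point outside $X^*$, then $u_i$ is a constant greater than $f^*$. So (4) cannot be omitted from Theorem 1.

**EXAMPLE 2.** Theorem 2 fails without $(**)$, even if (4) holds. Take $n_{\mathrm d}=1$ and the values $\alpha=\delta=0.2$, $\beta=0.1$, $\gamma=10^{-3}$ used in [5]. Let

$$X=[0,1],\qquad f(x)=10+x,\qquad F([a,b])=[9+a,\ 10+b].$$

Put $D(x):=2^{-m-3}$ if $x>1/32$ and $x$ is an odd multiple of $2^{-m}$, and put $D(x):=0$ otherwise. Then (3), (4) and $(*)$ hold, with $X^*=\{0\}$ and $N(0)=[0,1/32)$.

No box is ever rejected, because $\underline F\le10$. In iteration $i$, SEARCH is called for the left half of each dyadic interval of length $2^{1-i}$. Each midpoint tested is therefore an odd multiple of $2^{-i-1}$. We claim that $u_i=10+2^{-i-4}$ for all $i\ge1$.

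The first iteration starts the descent method at $1/4$. It obtains $\tilde x=1/32$ and stores $H(\tilde x)=[-1/80,\,3/40]$, which contains $[0,1/32]$.

Let $i\ge2$ and suppose the claim holds for $i-1$. Every midpoint $s$ satisfies $f(s)\ge10+2^{-i-1}>u_{i-1}$, so (2a) fails. If $s\le1/32$, then (2b) fails too, because $s$ lies in the first stored box. Hence every descent in iteration $i$ returns $2^{-i-4}$.

At least one descent takes place. Indeed, all stored boxes lie to the left of $1/32+0.2$, and $f\le11<1.2\,\overline F^*$, so $[1/2,\,1/2+2^{-i}]$ passes (2b). This proves the claim, and the minimum point is never calculated.

## 5. Conclusion

Both main results of [5] follow from the fact that SEARCH is called near each global minimum point in every iteration. Under (3), (4) and (7), the chain (8) gives convergence of the bounds and of the remaining boxes. Under (3), $(*)$ and $(**)$, the sublevel set in (9) gives a global minimum point after a number of iterations that is independent of the inclusion function.

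If the descent method is taken to be an arbitrary map satisfying only (4) and $(*)$, the second result is false by Example 2. It is restored either by $(**)$, which the original proof uses, or by (7).

## Appendix. Symbol Index

| Symbol | Meaning |
|---|---|
| $A_i$ | points calculated up to iteration $i$; $A(i,n_{\mathrm d})$ in [5] |
| $D(x)$ | result of the descent method started at $x$ |
| $\ell_i,\ u_i$ | bounds for $f^*$; $\underline F^*(i,n_{\mathrm d})$ and $\overline F^*(i,n_{\mathrm d})$ in [5] |
| $r_i$ | diameter of the boxes in $S_i$ |
| $S_i,\ U_i$ | remaining boxes and their union; $S(i,n_{\mathrm d})$ and $U(i,n_{\mathrm d})$ in [5] |

## References

1. Dym, N. (2020), Quasi Branch and Bound for Smooth Global Optimization, arXiv:2005.13728.
2. Fasiku, D. and Tang, W. (2026), A Decomposition-Based Data-Driven Branch-and-Bound Approach for Black-Box Global Optimization, arXiv:2610.20539.
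3. Hansen, E. R. (1980), Global Optimization Using Interval Analysis – the Multidimensional Case, *Numerische Mathematik* **34**, 247–270.
4. Horst, R. and Tuy, H. (1990), *Global Optimization*, Springer-Verlag, Berlin.
5. Jansson, C. and Knüppel, O. (1995), A Branch and Bound Algorithm for Bound Constrained Optimization Problems without Derivatives, *Journal of Global Optimization* **7**, 297–331.
6. Lauga, G., Molinari, C. and Vaiter, S. (2026), Proximal Basin Hopping: Global Optimization with Guarantees, arXiv:2605.18364.
7. Moore, R. E. (1966), *Interval Analysis*, Prentice-Hall, Englewood Cliffs, N.J.
8. Moore, R. E. and Ratschek, H. (1988), Inclusion Functions and Global Optimization II, *Mathematical Programming* **41**, 341–356.
9. Ratschek, H. (1985), Inclusion Functions and Global Optimization, *Mathematical Programming* **33**, 300–317.
10. Ratschek, H. and Rokne, J. (1988), *New Computer Methods for Global Optimization*, Ellis Horwood, Chichester.
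11. Skelboe, S. (1974), Computation of Rational Interval Functions, *BIT* **14**, 87–95.
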